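\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hm}{\mathcal{H}(n,r,k,m,p,q)}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathbb{KL}}

\title{A Short Proof of the Exact Recovery Bounds\\ in Sub-hypergraph Models for Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the exact recovery theorem of Liang, Ke and Honorio for the $m$-uniform sub-hypergraph stochastic block model ($m$-ShSBM). Their analysis of Maximum Likelihood Estimation (MLE) counts the partitions at each distance from the ground truth. We show that this count can be omitted. The union bound is dominated by a product over communities, and each factor is controlled by one geometric series. The proof covers the full range of parameters, for both the bounded and the sub-Gaussian versions of the theorem. We also give short proofs of the accompanying lower bounds, with the same constants.
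\end{abstract}

\section{Introduction}
Many networks record interactions among more than two participants, and are naturally described by hypergraphs. A basic question in community detection is how much signal such data must carry before the communities can be identified without any error.

Liang, Ke and Honorio \cite{LKH} studied this question in the $m$-uniform Sub-hypergraph Stochastic Block Model ($m$-ShSBM). Among $n$ nodes, the model hides $r$ disjoint communities of size $k$, and the other $n-rk$ nodes are called isolated. Every set of $m$ nodes receives an independent weight in $[0,1]$, whose mean is $p$ inside a community and $q$ elsewhere. All parameters may depend on $n$.

Several special cases have been studied separately. Chen and Xu \cite{CX} treated binary graphs with isolated nodes and a growing number of communities. The works \cite{ZZ,JL} analyzed graphs without isolated nodes, and \cite{ALS,CZ} analyzed hypergraphs without isolated nodes. A single planted sub-hypergraph is the subject of \cite{CPSB,YS}. With one community, a union bound for MLE is easy to organize, because a wrong candidate is described by its overlap with the truth. With many communities, a candidate has a whole table of overlaps. The proofs in \cite{CX,LKH} deal with this table by matching candidate communities to true ones and bounding the number of misclassified nodes. This is the longest part of the argument, and our goal is to remove it.

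We revisit the two questions answered in \cite{LKH}:
\begin{itemize}
\item (i) When does every algorithm have a substantial probability of error?
\item (ii) When does MLE find all the communities with high probability?
\end{itemize}

Our main contribution concerns (ii). The principal theorem of \cite{LKH} says that MLE succeeds when $\frac{(p-q)^2}{(p\vee q)(1-p\wedge q)}=\Omega\big(k\log(n)/\binom km\big)$. We prove it by bounding the error probability by $(1+Z)^r-1$, where $Z$ is a sum over \emph{single} sets of $k$ nodes. Many communities then require no more work than one. For (i), we shorten the Fano argument of \cite{LKH} using standard tools, so that all four theorems of that paper are proved here.

\section{Preliminaries}
This section fixes the notation, the model and the recovery criterion.

\subsection{Notations}
Let $[n]=\{1,\ldots,n\}$. The minimum and maximum of $p,q$ are $p\wedge q$ and $p\vee q$, and these operations are performed before subtraction. A $k$-set is a subset of $[n]$ of size $k$. Logarithms are natural, $\KL$ is the Kullback--Leibler divergence, and $o_n(1)$ tends to zero as $n\to\infty$. A positive number divided by zero is $+\infty$. The sub-Gaussian norm of a random variable $X$ is the least $\sigma\ge0$ such that $\EE e^{t(X-\EE X)}\le e^{\sigma^2t^2/2}$ for all real $t$.

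\subsection{Definitions}
Throughout, $2\le m\le k$, $r\geq1$ and $rk\le n$. Let $Y$ be the set of ordered lists $y=(S_1,\ldots,S_r)$ of disjoint $k$-sets. Forgetting the order gives a \emph{partition} $\pi=\{S_1,\ldots,S_r\}$, whose members we call \emph{blocks}. The blocks need not cover $[n]$. Let $\Pi$ be the set of partitions, so that $|\Pi|=|Y|/r!$. We write $\Ed(\pi)$ for the family of $m$-sets contained in a block of $\pi$. It has $r\binom km$ members for every $\pi$.

\begin{definition}[$m$-ShSBM \cite{LKH}]
Let $f(p)$ and $f(q)$ be distributions on $[0,1]$ with means $p\ne q$ and sub-Gaussian norms $\sigma_p,\sigma_q$. Let $y^*=(S_1^*,\ldots,S_r^*)\in Y$ list the true communities, let $\pi^*$ be its partition, and put $\Ed^*=\Ed(\pi^*)$. The observation $\A=(\A_h)$ consists of independent weights indexed by the $m$-sets $h$, with
\[
\A_h\sim\begin{cases}f(p),& h\in\Ed^*,\\ f(q),& h\notin\Ed^*.\end{cases}
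\]
This model is denoted by $\Hm$.
\end{definition}

\begin{remark}
Bernoulli weights give the planted hypergraph stochastic block model ($n=rk$, $q<p$), the planted densest sub-hypergraph model ($r=1$, $q<p$), and the planted multipartite hypergraph model ($n=rk$, $p<q$).
\end{remark}

\subsection{Problems}
The values $r,k$ are known to the algorithm. Since the law of $\A$ depends only on $\pi^*$, the order of the communities cannot be learned. The upper bound proof in \cite{LKH} accordingly identifies lists that differ only in order, and so do we.

\begin{definition}[Possible exact recovery]
Exact recovery is possible for $\Hm$ if some estimator $\hat\pi(\A)$ satisfies $\sup_{y^*\in Y}\PP(\hat\pi(\A)\ne\pi^*\mid y^*)=o_n(1)$.
\end{definition}

The lower bounds of \cite{LKH} are proved for the ordered list $y^*$. A lower bound for estimating $\pi^*$ is stronger, since a correct estimate of $y^*$ gives a correct estimate of $\pi^*$. Each statement below specifies its target.

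\section{Main Results}
The theorems and the corollary in this section carry the same numbers as their counterparts in \cite{LKH}, and each implies its counterpart. The main one is Theorem \ref{thm:UB}.

\subsection{Lower Bounds}
Fix a constant $c_0\in(0,1)$.

\begin{thm}[Lower bound with uniform prior]\label{thm:LB}
Let $y^*$ be uniform on $Y$. If
\begin{equation}\label{eq:LB1}
\KL(f(p)|f(q))\le(1-c_0)\frac{k\log(n/k)}{\binom km},
\end{equation}
then $\inf_{\hat y}\PP(\hat y(\A)\ne y^*)\ge c_0-o_n(1)$. If \eqref{eq:LB1} holds with numerator $(k-1)\log(n/k)$, then also $\inf_{\hat\pi}\PP(\hat\pi(\A)\ne\pi^*)\ge c_0-o_n(1)$.
\end{thm}

In \cite{LKH}, condition \eqref{eq:LB1} is imposed on the larger quantity $\KL(f(p)|f(q))+\KL(f(q)|f(p))$. For binary hypergraphs there is a condition in terms of the means.

\begin{thm}[Minimax lower bound for binary hypergraphs]\label{thm:minimax}
Suppose that the weights are Bernoulli and
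\begin{equation}\label{eq:LB2}
\frac{(p-q)^2}{(p\wedge q)(1-p\vee q)}\le(1-c_0)\frac{k\log(n/k)}{\binom km}.
\end{equation}
Then $\inf_{\hat\pi}\sup_{y^*\in Y}\PP(\hat\pi(\A)\ne\pi^*\mid y^*)\ge c_0-o_n(1)$.
\end{thm}

\begin{cor}[Minimax lower bound for weighted hypergraphs]\label{cor:minimax}
Under \eqref{eq:LB2}, the same conclusion holds for weights in $[0,1]$ when the supremum also ranges over all distributions $f(p),f(q)$ with means $p,q$.
\end{cor}

\subsection{Upper Bound}
We analyze the exhaustive search of \cite{LKH}, which extends that of \cite{CX}. It maximizes the likelihood when the weights are Bernoulli, and we keep the name MLE for all weights.

\medskip
\noindent\textbf{Algorithm 1 (MLE).} Given $\A$, compute $w(\pi)=\sum_{h\in\Ed(\pi)}\A_h$ for each $\pi\in\Pi$. Output a maximizer $\hat\pi$ if $q<p$, and a minimizer if $p<q$. Ties are broken arbitrarily.

\begin{thm}[Upper bound]\label{thm:UB}
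Let $C>12$ be a constant. If
\begin{equation}\label{eq:UB1}
\frac{(p-q)^2}{(p\vee q)(1-p\wedge q)}\ge C\,\frac{k\log n}{\binom km},
\end{equation}
then for every $y^*$, Algorithm 1 satisfies $\PP(\hat\pi\ne\pi^*\mid y^*)\le3n^{3-C/4}$. In particular, exact recovery is possible.
\end{thm}

The denominator can be replaced by a variance proxy.

\begin{thm}[Upper bound given sub-Gaussian norm]\label{thm:UB2}
The conclusion of Theorem \ref{thm:UB} also holds if \eqref{eq:UB1} is replaced by
\begin{equation}\label{eq:UB2}
\frac{(p-q)^2}{\max\{\sigma_p^2,\sigma_q^2\}}\ge C\,\frac{k\log n}{\binom km}.
\end{equation}
\end{thm}

\begin{remark}\label{rem:rate}
The statements in \cite{LKH} assert only that the error vanishes, but the proofs there give the rate $n^{-\Omega(m)}$. This is retained as well: in both theorems the error is at most $2n^{(3-C/4)m}$. See Appendix \ref{app:rate}.
\end{remark}

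\subsection{Comparison to the literature}
Conditions \eqref{eq:UB1} and \eqref{eq:UB2} appear in \cite{LKH} in $\Omega(\cdot)$ notation, where the implied constant has to be sufficiently large. For \eqref{eq:UB1}, Lemmas 4.1 and 4.2 of that paper give $C>224/3$, compared with $C>12$ here. When $n=rk$, the logarithm in \eqref{eq:UB1} is $\log(rk)$. One special case listed in \cite{LKH} prints $\log r$ instead. That does not follow from the theorem there, and we do not claim it.

The closest earlier proofs are those of \cite{LKH} and \cite{CX}. In \cite{LKH}, the union bound is grouped by the number of wrong hyperedges, and each group is counted in Lemmas 4.2 and A.1, following \cite{CX}. The count aligns blocks with communities by majority, separates two kinds of wrong node pairs, and treats large and small overlaps by different estimates. It then bounds the numbers of misclassified isolated and non-isolated nodes and enumerates their reassignments. For graphs without isolated nodes, \cite[Theorem 3.2]{JL}, building on \cite{ZZ}, also sums over the number of misclassified nodes, in two ranges. The recent general result of \cite{HL} concerns almost exact recovery and takes an overlap count as a hypothesis. Our proof has no majority alignment, no notion of a misclassified node, and no division into large and small overlaps. The one-line inequality \eqref{eq:product} takes their place.

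The other ingredients are known. Step 1 below is the usual Chernoff bound for block models \cite{ZZ,JL}, combined with Hoeffding's convexity argument \cite{Hoe}. In Step 3, sorting $k$-sets by overlap is standard for one planted set (see e.g., \cite{CPSB}), and testing a hyperedge on two of its nodes comes from the proof of \cite[Lemma 4.2]{LKH}. Dropping a disjointness constraint to obtain a product is a familiar device for polymer models (see e.g., \cite[Chapter 5]{FV}). Our contribution is to apply it to the blocks of the candidate partition, which to our knowledge has not been done for this problem. The mutual information bound in the appendix is also standard (see e.g., \cite[Lemma 9]{HL}).

\section{Proofs}
This section contains the entire proof of Theorem \ref{thm:UB}. The remaining statements are proved in the appendix.

\subsection{Proof of Theorem \ref{thm:UB}}
Replacing every $\A_h$ by $1-\A_h$ preserves \eqref{eq:UB1} and exchanges minimizers and maximizers of $w$. We may therefore assume $q<p$. Fix $y^*$ and put $\lambda=\frac{(p-q)^2}{4p(1-q)}$, so that \eqref{eq:UB1} reads
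\begin{equation}\label{eq:lambda}
\frac{\lambda}{k}\binom km\ge\frac C4\log n .
\end{equation}

\paragraph{Step 1: one partition.}
Let $U\sim f(p)$ and $V\sim f(q)$ be independent, and put $\alpha=p(1-q)$ and $\beta=q(1-p)$. By convexity, $e^{sx}\le1-x+xe^s$ for $x\in[0,1]$ and real $s$. Hence
\[
\EE e^{t(V-U)}\le(1-q+qe^t)(1-p+pe^{-t})=1-\alpha-\beta+\beta e^t+\alpha e^{-t}.
\]
Take $e^t=\sqrt{\alpha/\beta}>1$, or let $t\to\infty$ if $\beta=0$. Since $\sqrt\alpha-\sqrt\beta=\frac{p-q}{\sqrt\alpha+\sqrt\beta}\ge\frac{p-q}{2\sqrt\alpha}=\sqrt\lambda$, we obtain
\begin{equation}\label{eq:mgf}
\inf_{t\ge0}\EE e^{t(V-U)}\le1-\big(\sqrt\alpha-\sqrt\beta\big)^2\le e^{-\lambda}.
\end{equation}
For $\pi\in\Pi$, let $d(\pi)=|\Ed(\pi)\setminus\Ed^*|=|\Ed^*\setminus\Ed(\pi)|$. Then $w(\pi)-w(\pi^*)$ is a sum of $d(\pi)$ independent copies of $V-U$. By Markov's inequality and \eqref{eq:mgf}, it is nonnegative with probability at most $e^{-\lambda d(\pi)}$. The union bound gives
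\begin{equation}\label{eq:union}
\PP(\hat\pi\ne\pi^*\mid y^*)\le\sum_{\pi\ne\pi^*}e^{-\lambda d(\pi)}.
\end{equation}

\paragraph{Step 2: a product bound.}
For a $k$-set $S$, let $b(S)$ be the number of its $m$-subsets that are not in $\Ed^*$. Then $d(\pi)=\sum_{S\in\pi}b(S)$ and $b(S_i^*)=0$. Let $\B$ be the family of all $k$-sets other than $S_1^*,\ldots,S_r^*$, and let
\[
Z=\sum_{S\in\B}e^{-\lambda b(S)}.
\]
List the blocks of each $\pi$ as $(S_1,\ldots,S_r)$, putting $S_i^*$ in position $i$ whenever it is a block of $\pi$, and filling the other positions in any order. Then $S_i\in\{S_i^*\}\cup\B$ for every $i$, and distinct partitions have distinct lists. Summing over all such lists, disjoint or not, gives
\begin{equation}\label{eq:product}
\sum_{\pi\in\Pi}e^{-\lambda d(\pi)}\le\prod_{i=1}^r\ \sum_{S\in\{S_i^*\}\cup\B}e^{-\lambda b(S)}=(1+Z)^r\le e^{rZ}.
\end{equation}
The term $\pi=\pi^*$ equals $1$, so the right side of \eqref{eq:union} is at most $e^{rZ}-1$.

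\paragraph{Step 3: one block.}
For $S\in\B$, let $j=\min_i|S\setminus S_i^*|$, so that $1\le j\le k$. The set $S$ arises from a true community by replacing $j$ nodes. Thus at most $r\binom kj\binom nj\le r(kn)^j$ sets have a given value of $j$.

Draw a uniform $m$-subset of $S$, one node at a time. If the first node is isolated, the subset is not in $\Ed^*$. Otherwise at least $j$ nodes of $S$ lie outside the community of the first node, and the second node is one of them with probability at least $j/k$. In either case, the subset falls outside $\Ed^*$ with probability at least $j/k$. Hence $b(S)\ge\frac jk\binom km$, and by \eqref{eq:lambda},
\begin{equation}\label{eq:Z}
rZ\le\sum_{j\ge1}r^2(kn)^jn^{-Cj/4}\le\sum_{j\ge1}\big(r^2k\,n^{1-C/4}\big)^j.
\end{equation}
Let $\varepsilon=n^{3-C/4}$. We may assume $\varepsilon\le1/3$, since otherwise the claimed bound exceeds $1$. As $r^2k\le n^2$, \eqref{eq:Z} gives $rZ\le\varepsilon/(1-\varepsilon)\le3\varepsilon/2\le1/2$. Therefore
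\[
\PP(\hat\pi\ne\pi^*\mid y^*)\le e^{rZ}-1\le2rZ\le3\varepsilon,
\]
as claimed. \qed

\section{Future work}
Inequality \eqref{eq:product} ignores the fact that blocks are disjoint, and we do not expect the constant $12$ to be optimal. It would be interesting to know whether a product bound that keeps part of this constraint can reach sharp thresholds. We have also left untouched the gaps between \eqref{eq:LB2} and \eqref{eq:UB1}, which differ both in the logarithm and in the denominator. Finally, Algorithm 1 is an exhaustive search, and our argument does not address efficient recovery.

\appendix
\section{Detailed Proofs}
Here we prove the lower bounds, Theorem \ref{thm:UB2} and Remark \ref{rem:rate}. None of them is used in the proof of Theorem \ref{thm:UB}.

\subsection{Proof of Theorem \ref{thm:LB}}
Let $(X,N,\kappa)$ be $(y^*,|Y|,k)$ for the first claim and $(\pi^*,|\Pi|,k-1)$ for the second. In both cases $X$ is uniform on $N$ values. Since $p\ne q$, the divergence in \eqref{eq:LB1} is positive, so $k<n$ and $N\ge2$. Fano's inequality \cite[Theorem 2.10.1]{CT} states that every estimator of $X$ from $\A$ errs with probability at least
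\[
1-\frac{\mathbb I(X,\A)+\log2}{\log N},
\]
where $\mathbb I$ is mutual information. Let $P_X$ and $P$ be the conditional and marginal laws of $\A$, and let $Q$ be the law under which all weights are independent with distribution $f(q)$. Then
\[
\mathbb I(X,\A)=\EE\,\KL(P_X|Q)-\KL(P|Q)\le r\binom km\KL(f(p)|f(q))\le(1-c_0)\,r\kappa\log(n/k).
\]
It remains to check that $N\to\infty$ and $\log N\ge(1-o_n(1))\,r\kappa\log(n/k)$.

If $r=1$, both follow from $N=\binom nk\ge\max\{n,(n/k)^k\}$. Let $r\ge2$, so that $k\le n/2$. The elementary bounds $\binom ns\ge(n/s)^s$ and $(s/e)^s\le s!\le es(s/e)^s$ give
\[
|Y|=\binom n{rk}\frac{(rk)!}{(k!)^r}\ge\frac{(n/k)^{rk}}{(ek)^r}.
\]
Also $r!\le(n/k)^r$. Thus in both cases $\log N\ge r\big(\kappa\log(n/k)-\log(ek)\big)$. Using $\kappa\ge k/2$ and $\log(ek)\le k$, we have
\[
\frac{\log(ek)}{\kappa\log(n/k)}\le
\begin{cases}
4/\log n,& k\le\sqrt n,\\
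2\log(en)/(\sqrt n\log2),&\sqrt n<k\le n/2.
\end{cases}
\]
This ratio is $o_n(1)$, which gives the bound on $\log N$. Its numerator is at least $1$, so $\kappa\log(n/k)\to\infty$ and $N\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:minimax} and Corollary \ref{cor:minimax}}
Condition \eqref{eq:LB2} forces $p,q\in(0,1)$. The function $s\mapsto\KL(\mathrm{Ber}(p)|\mathrm{Ber}(s))$ vanishes at $p$ and has derivative $\frac{s-p}{s(1-s)}$. Hence
\[
\KL(\mathrm{Ber}(p)|\mathrm{Ber}(q))=\int_{p\wedge q}^{p\vee q}\frac{|s-p|}{s(1-s)}\,ds\le\frac{(p-q)^2}{2(p\wedge q)(1-p\vee q)}.
\]
Since $k/2\le k-1$, the second claim of Theorem \ref{thm:LB} applies. The largest error probability over $y^*$ is at least the average one, which proves the theorem. The corollary follows because its supremum includes the Bernoulli distributions. \qed

\subsection{Proof of Theorem \ref{thm:UB2}}
The substitution $\A_h\mapsto1-\A_h$ preserves sub-Gaussian norms, so again assume $q<p$. Let $\sigma=\sigma_p\vee\sigma_q$. If $\sigma=0$, then $w(\pi)-w(\pi^*)=-(p-q)d(\pi)<0$ almost surely for all $\pi\ne\pi^*$. Otherwise put $\lambda=(p-q)^2/(4\sigma^2)$. Then \eqref{eq:UB2} is exactly \eqref{eq:lambda}, and
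\[
\inf_{t\ge0}\EE e^{t(V-U)}\le\inf_{t\ge0}e^{-t(p-q)+\sigma^2t^2}=e^{-\lambda}.
\]
This replaces \eqref{eq:mgf}, and the rest of the proof of Theorem \ref{thm:UB} applies unchanged. \qed

\subsection{Proof of Remark \ref{rem:rate}}\label{app:rate}
Every $S\in\B$ contains distinct nodes $u,v$ that do not share a true community. Map each $m$-subset $h\subseteq S$ containing $u$ to itself if $h\notin\Ed^*$, and to $(h\setminus\{u\})\cup\{v\}$ if $h\in\Ed^*$. This is an injection into the $m$-subsets of $S$ outside $\Ed^*$. Hence $b(S)\ge\binom{k-1}{m-1}$, and so $d(\pi)\ge\frac mk\binom km$ for every $\pi\ne\pi^*$.

Let $\lambda_0=3k\log(n)/\binom km$. By \eqref{eq:lambda}, every $\pi\ne\pi^*$ satisfies
\[
e^{-\lambda d(\pi)}\le n^{(3-C/4)m}\,e^{-\lambda_0d(\pi)}.
\]
Apply \eqref{eq:product} and \eqref{eq:Z} with $\lambda_0$ in place of $\lambda$ and $12$ in place of $C$. The ratio of the geometric series is then $r^2k/n^2\le1/k\le1/2$, so $rZ\le1$ and $\sum_{\pi\ne\pi^*}e^{-\lambda_0d(\pi)}\le e-1<2$. The remark now follows from \eqref{eq:union}. \qed

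\end{document}
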